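\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\rad}[1]{\lVert#1\rVert_{\mathrm{rad}}}
\newcommand{\rms}[1]{\lVert#1\rVert_{\mathrm{rms}}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\begin{document}
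\title{\sffamily The complexity of variance-reduced stochastic proximal point algorithms beyond Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
On smooth convex finite sums in a Hilbert space, proximal and gradient methods have the same worst-case complexity, up to logarithms. We show that this depends on the geometry. We consider $n$ convex summands on a finite-dimensional normed space, with $\nu$-H\"older gradients (Lipschitz summands if $\nu=0$), and proximal steps whose kernel is chosen by the algorithm. With known problem constants normalized to one, a variance-reduced method reaches accuracy $\eps$ with probability $2/3$ in $O(n\log(1/\eps)+\beta^4T_n\eps^{-1/(1+\nu)})$ oracle calls. Here $\beta$ is the UMD constant of the space and $T_n\in[\sqrt n,n]$ measures the Rademacher type of its dual. For small $\eps$, every randomized method needs order $T_n\eps^{-1/(1+\nu)}$ calls on large $\ell_2$-sums of the space, which have the same $\beta$ and $T_n$. The general method is not explicit, but we give an explicit one for $\ell_p^d$, $1<p<\infty$. There, for large $d$ and small $\eps$, the complexity is of exact order $n^{1-1/\max\{p,2\}}\eps^{-1/(1+\nu)}$. For smooth summands and $p>2$ this is $n^{1-1/p}\eps^{-1/2}$, whereas every randomized gradient method needs at least order $(n/\eps)^{p/(p+2)}$ calls.
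\end{abstract}

\section{Introduction}
Let $X$ be a finite-dimensional real normed space, let $n\ge2$, and let $f_1,\dots,f_n\colon X\to\R$ be convex. We study how many proximal steps on individual summands are needed to solve
\begin{equation}\label{prob}
\min_{x\in X}\ F(x)=\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
The regularity of the $f_i$ and the size of a solution are measured in the norm of $X$. Passing to a Euclidean norm can cost a power of the dimension, and we look for bounds without this loss.

\paragraph{Variance-reduced stochastic proximal point algorithms.}
The stochastic proximal point algorithm applies the proximity operator of one random summand per iteration \cite{Ber,AD}. Variance-reduced versions appear in \cite{Def,KJ,TASV,RSD}. Our starting point is the work of Traor\'e, Apidopoulos, Salzo and Villa \cite{TASV}. They analyze the Hilbert space iteration $x^{k+1}=\prox_{\alpha f_{i_k}}(x^k+\alpha e^k)$, where $e^k$ is a centered correction. For convex $L$-smooth summands and $\alpha=O(1/L)$ they obtain the rate $O(1/k)$, as for the corresponding gradient methods. They ask for nonsmooth and accelerated extensions. Their comparison with gradient methods raises a more basic question: on smooth problems, can a variance-reduced proximal method have a better rate than \emph{every} gradient method?

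\paragraph{Oracle complexity.}
In Euclidean spaces the answer is negative, unless one adds assumptions such as similarity of the summands \cite{KJ}. Woodworth and Srebro \cite{WS} showed that the complexity is $n+\sqrt{n/\eps}$, up to logarithms, with or without proximity operators. For Lipschitz summands and small $\eps$, they found that proximity operators give complexity $\sqrt n/\eps$, again up to logarithms. In $\ell_p$ with $p>2$, gradient methods are slower: one smooth function already requires order $\eps^{-p/(p+2)}$ calls \cite{GN,DG}.

\paragraph{Non-Euclidean proximal methods.}
Traor\'e and Ochs \cite{TO} extend \cite{TASV} to Bregman distances. Their $O(1/k)$ rate assumes relative smoothness and a bound on a gain function of the kernel. Bregman primal-dual methods \cite{CP} use strongly convex kernels on both the primal and the dual space. For $\ell_p$ and its dual, with $p\ne2$, this introduces a power of the dimension. Sherman \cite{She} avoided the obstacle for box-simplex bilinear games by a regularizer that couples the two variables; see also \cite{JT}. These works do not determine how the complexity of \eqref{prob} depends on $n$, on the smoothness and on the norm.

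\paragraph{Contributions.}
Suppose that a minimizer has norm at most $D$ and that the gradients of the $f_i$ are $\nu$-H\"older with constant $H$. For $\nu=0$, suppose that the $f_i$ are $H$-Lipschitz. Set
\begin{equation}\label{eq:R}
R=(HD^{1+\nu}/\eps)^{1/(1+\nu)}.
\end{equation}
The algorithms know $H,D,\nu$, may choose the kernel of each proximal step, and must succeed with probability $2/3$.
\begin{itemize}
\item For every $X$ and $R\ge2$, we show that $O(n\log R+\beta^4T_nR)$ calls suffice. Here $\beta$ is the UMD constant of $X$ and $T_n$ is the Rademacher constant \eqref{eq:T}. For smooth summands this is the accelerated rate $1/k^2$. In $\ell_p^d$, $1<p<\infty$, the method is explicit and its kernels are separable.
\item On $\ell_2^d(X)$, with $d$ large and $R\ge450n/T_n$, randomized algorithms need $\Omega(T_nR)$ calls and deterministic ones need $\Omega(nR)$, whatever kernels they use. So, for bounded $\beta$, the Rademacher type of the dual space determines the optimal dependence on $n$ at high accuracy.
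\item In $\ell_p^d$, with $d$ large and $\eps$ small, the method needs polynomially fewer calls than every randomized gradient method whenever $p>2$ or $\nu<1$. This answers the question above positively for $p>2$.
\end{itemize}
All comparisons count oracle calls. A proximal step may cost more arithmetic than a gradient.

\paragraph{Organization.}
Section~\ref{sec:algo} introduces a generic algorithm and its assumptions, and Section~\ref{sec:main} gives its rates. Section~\ref{sec:rules} constructs instances of it. Section~\ref{sec:lower} contains the lower bounds. Three auxiliary results are proved in Appendix~\ref{app}.

\section{Algorithm and assumptions}\label{sec:algo}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and denote the dual of $X$ by $(X^*,\norm\cdot_*)$. The Fenchel conjugate of $f$ is $f^*$. Throughout, $1<p<\infty$, $q=p/(p-1)$ and $\bar p=\max\{p,2\}$. The space $\ell_p^d(E)$ is $E^d$ with the norm $(\sum_l\norm{x_l}^p)^{1/p}$.

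The symbols $\chi_j$ denote independent uniform signs. For a finite family $y=(y_j)$ in $X^*$ and for $g\in(X^*)^n$, let
\[
\rad y=\Big(\EE\Big\lVert\sum_j\chi_jy_j\Big\rVert_*^q\Big)^{1/q},\qquad
\rms g=\Big(\frac1n\sum_{i=1}^n\norm{g_i}_*^2\Big)^{1/2},
\]
and define
\begin{equation}\label{eq:T}
T_n=T_n(X)=\max_{\rms g\le1}\Big(\EE\Big\lVert\sum_{i=1}^n\chi_ig_i\Big\rVert_*^2\Big)^{1/2}\in[\sqrt n,n].
\end{equation}
Thus $T_n/\sqrt n$ is the type~2 constant of $X^*$ computed on $n$ vectors.

The \emph{UMD constant} $\beta=\beta_p(X)$ is the least number such that
\[
\Big\lVert\sum_k\pm d_k\Big\rVert_{L^p}\le\beta\Big\lVert\sum_kd_k\Big\rVert_{L^p}
\]
for all finite $X$-valued martingale difference sequences and all deterministic signs. We use the following standard facts \cite{HNVW,Bur,LO}.
\begin{itemize}
\item $\beta_q(X^*)=\beta_p(X)$. By Fubini's theorem, the same constant works in $L^q$ for families normed by $\rad\cdot$. Moreover $\beta_p(\ell_p^d)=\max\{p,q\}-1$.
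\item (Kahane--Khintchine.) A sum $S=\sum_j\chi_jy_j$ in any normed space satisfies $\norm S_{L^2}\le\sqrt2\norm S_{L^1}$ and $\norm S_{L^q}\le\sqrt q\norm S_{L^2}$.
\end{itemize}
The second fact gives
\begin{equation}\label{eq:type}
\rad g\le\sqrt q\,T_n\rms g,\qquad T_n(\ell_p^d)\le\sqrt{2q}\;n^{1-1/\bar p}.
\end{equation}
For the last bound, argue coordinatewise: $\rad g\le(q\sum_i\norm{g_i}_q^2)^{1/2}$ if $q\ge2$, and $\rad g\le(\sum_i\norm{g_i}_q^q)^{1/q}$ if $q\le2$.

\subsection{Algorithm}
A \emph{kernel} is a convex function $h\colon X\to\R$ whose conjugate is finite everywhere. A \emph{rule} with horizon $K$ is a deterministic procedure which, for $k=0,\dots,K-1$, maps a history $(i_t,r^t,\delta^t)_{t<k}$ in $[n]\times X\times X^*$ to three objects: a center $x^k\in X$, corrections $e^k\in(X^*)^n$ with $\sum_ie^k_i=0$, and a kernel $h_k$.

\begin{algorithm}\label{alg:gen}
Fix a rule with horizon $K$ and a step size $\alpha>0$. Let $i_0,\dots,i_{K-1}$ be independent and uniform on $[n]$.
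\[
\begin{array}{l}
\text{for }k=0,\dots,K-1\\
\left\lfloor\begin{array}{l}
\text{obtain }(x^k,e^k,h_k)\text{ from the rule}\\
u^k\in\argmin_u\ \alpha f_{i_k}(u)-\ip{e^k_{i_k},u}+h_k(x^k-u)\\
r^k=x^k-u^k\\
\text{choose }\delta^k\in\partial h_k(r^k)\text{ with }e^k_{i_k}+\delta^k\in\alpha\,\partial f_{i_k}(u^k)
\end{array}\right.\\
\text{return }\bar x=\frac1K\sum_{k<K}u^k.
\end{array}
\]
Ties are broken deterministically.
\end{algorithm}

A kernel grows superlinearly, so $u^k$ exists. The optimality condition provides $\delta^k$. For the Euclidean kernel, $u^k=\prox_{\alpha f_{i_k}}(x^k+e^k_{i_k})$ is the corrected step of \cite{TASV}. Here the kernel may change, and $x^{k+1}$ need not equal $u^k$.

\subsection{Assumptions}
\begin{assumptions}\label{ass:A}\
\begin{itemize}
\item[\rm(A.i)] Each $f_i\colon X\to\R$ is convex, and $F$ has a minimizer $x^*$ with $\norm{x^*}\le D$, where $D>0$. We set $F_*=F(x^*)$.
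\item[\rm(A.ii)] Either $\nu=0$ and each $f_i$ is $H$-Lipschitz, or $0<\nu\le1$ and each $f_i$ is differentiable with $\norm{\nabla f_i(x)-\nabla f_i(z)}_*\le H\norm{x-z}^\nu$ for all $x,z$.
\end{itemize}
\end{assumptions}

The next condition is a regret bound for the rule. It does not involve the $f_i$.

\begin{assumptions}\label{ass:B}
There are $A,B>0$ with the following property. Feed the rule with arbitrary $i_k\in[n]$, $r^k\in X$ and $\delta^k\in\partial h_k(r^k)$. Then, for all $x\in X$, all $g\in(X^*)^n$ with $\sum_ig_i=0$, and all $w\in(X^*)^K$,
\begin{equation}\tag{B}\label{eq:B}
\sum_{k<K}\Big[\ip{\delta^k,x^k-r^k-x}+\ip{g_{i_k}+w_k-e^k_{i_k},r^k}\Big]
\le\frac{(A\norm x)^p}p+\frac{B^q(\rad g+\rad w)^q}q .
\end{equation}
\end{assumptions}

The terms $-\ip{\delta^k,r^k}$ come from taking implicit steps. The vectors $w_k$ will absorb the dependence of the output on the sampled indices. We set
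\[
\Lambda=4\sqrt q\,\beta\,T_n,\qquad\kappa=AB\Lambda .
\]

\section{Main results}\label{sec:main}
The analysis rests on an estimate for the Lagrangian
$\mathcal L(x,g)=\frac1n\sum_i\big(\ip{g_i,x}-f_i^*(g_i)\big)$
at a dual point that may depend on the whole run. It is proved in Appendix~\ref{app:3}.

\begin{proposition}\label{prop:main}
Suppose that {\rm(A.i)} and \eqref{eq:B} hold, and let $\bar x$ be the output of Algorithm~\ref{alg:gen}. Let $g\in(X^*)^n$ be any function of $(i_0,\dots,i_{K-1})$ with $\rms g\le G$ for every outcome. Then
\begin{equation}\label{eq:prop}
\EE[\mathcal L(\bar x,g)]-F_*\le\frac1{\alpha K}\Big[\frac{(AD)^p}p+\frac{(\alpha B\Lambda G)^q}q\Big].
\end{equation}
\end{proposition}

The first consequence holds for every step size. It needs no smoothness, and it involves subgradients only on a sublevel set.

\begin{theorem}\label{th:any}
Suppose that {\rm(A.i)} and \eqref{eq:B} hold. Let $0<\Delta\le\infty$ and $0<G<\infty$ be such that $\rms g\le G$ whenever $F(z)\le F_*+\Delta$ and $g_i\in\partial f_i(z)$ for all $i$. Then, for every $\alpha>0$, the quantity $\EE\min\{F(\bar x)-F_*,\Delta\}$ is at most the right-hand side of \eqref{eq:prop}. In particular, for $\alpha=(AD)^{p-1}/(B\Lambda G)$,
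\[
\EE\min\{F(\bar x)-F_*,\Delta\}\le\frac{\kappa GD}K .
\]
\end{theorem}

\begin{proof}
By continuity there is $t\in(0,1]$ such that $z=x^*+t(\bar x-x^*)$ satisfies $F(z)-F_*=\min\{F(\bar x)-F_*,\Delta\}$. Choose $g_i\in\partial f_i(z)$. Their mean $\bar g$ lies in $\partial F(z)$, so $\ip{\bar g,z-x^*}\ge0$. Since $\bar x-z$ is a nonnegative multiple of $z-x^*$,
\[
\mathcal L(\bar x,g)=F(z)+\ip{\bar g,\bar x-z}\ge F(z).
\]
Apply Proposition~\ref{prop:main}.
\end{proof}

If $\nu>0$, the constant $G$ can be made to shrink with the optimality gap. For this we add the anchor correction of SVRG \cite{JZ} and SVRP \cite{TASV}.

\begin{algorithm}\label{alg:anchor}
Let $\nu>0$, $S=\lceil(1+\nu)\log_2R\rceil$ and $\tilde x^0=0$. For $s=0,\dots,S-1$, set
\[
\Delta_s=2^{-s}HD^{1+\nu},\qquad G_s=6H^{\frac1{1+\nu}}\Delta_s^{\frac\nu{1+\nu}},\qquad
K_s=\big\lceil200\,\kappa\,2^{\frac{s+S}{2(1+\nu)}}\big\rceil .
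\]
Run Algorithm~\ref{alg:gen} afresh, with horizon $K_s$ and step size $(AD)^{p-1}/(B\Lambda G_s)$, on the functions
\[
f_i^s=f_i-\ip{\nabla f_i(\tilde x^s)-\nabla F(\tilde x^s),\,\cdot\,},
\]
and let $\tilde x^{s+1}$ be its output. Return $\tilde x^S$.
\end{algorithm}

\begin{theorem}\label{th:holder}
Suppose that Assumptions~\ref{ass:A} hold, that $R\ge2$, and that for every horizon a rule satisfies \eqref{eq:B} with the same $A,B$. If $\nu>0$, use Algorithm~\ref{alg:anchor}. If $\nu=0$, use Algorithm~\ref{alg:gen} with $K=\lceil3\kappa R\rceil$ and $\alpha=(AD)^{p-1}/(B\Lambda H)$. Then the output $\hat x$ satisfies $F(\hat x)-F_*\le\eps$ with probability at least $2/3$. The total number of proximal steps and component gradients is at most
\[
(n+1)\lceil2\log_2R\rceil+2200\,\kappa R .
\]
\end{theorem}

\begin{proof}
For $\nu=0$, use Theorem~\ref{th:any} with $\Delta=\infty$ and $G=H$, and then Markov's inequality.

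Let $\nu>0$. The function $\varphi_i=f_i-\ip{\nabla f_i(x^*),\cdot}$ is minimal at $x^*$. Fix $z$ and put $c_i=\norm{\nabla\varphi_i(z)}_*$. A step of length $t$ from $z$ in a steepest descent direction lowers $\varphi_i$ by at least $c_it-Ht^{1+\nu}/(1+\nu)$. With $t=(c_i/H)^{1/\nu}$ this gives
\[
c_i^{1+1/\nu}\le(1+1/\nu)H^{1/\nu}\big(\varphi_i(z)-\varphi_i(x^*)\big).
\]
Average over $i$ and use $\nabla F(x^*)=0$. Since $1+1/\nu\ge2$ and $t^{1/t}\le2$ for $t>0$, we obtain
\begin{equation}\label{eq:coco}
\rms{(\nabla\varphi_i(z))_i}\le2H^{\frac1{1+\nu}}(F(z)-F_*)^{\frac\nu{1+\nu}} .
\end{equation}

We have $F(\tilde x^0)-F_*\le\Delta_0$. Condition on the stages before $s$ and suppose that $F(\tilde x^s)-F_*\le\Delta_s$. The functions $f_i^s$ have mean $F$, and
\[
\nabla f_i^s(z)=\nabla\varphi_i(z)-\nabla\varphi_i(\tilde x^s)+\frac1n\sum_j\nabla\varphi_j(\tilde x^s).
\]
By \eqref{eq:coco}, Theorem~\ref{th:any} applies to them with $\Delta_s$ and $G_s$. By Markov's inequality, the conditional probability that $F(\tilde x^{s+1})-F_*>\Delta_s/2$ is at most
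\[
\frac{2\kappa G_sD}{K_s\Delta_s}=\frac{12\kappa\,2^{s/(1+\nu)}}{K_s}\le0.06\cdot2^{-(S-s)/4}.
\]
As $\sum_{j\ge1}2^{-j/4}<5.3$, these probabilities add up to less than $1/3$. If no stage fails, the final gap is at most $2^{-S}HD^{1+\nu}\le\eps$.

Each stage uses $n$ gradients and $K_s$ proximal steps. Finally $\sum_sK_s\le S+1060\,\kappa\,2^{S/(1+\nu)}$ and $2^{S/(1+\nu)}\le2R$.
\end{proof}

\section{Derivation of the algorithms}\label{sec:rules}
It remains to construct rules that satisfy \eqref{eq:B}. The two lemmas of this section are proved in Appendix~\ref{app:4}.

\subsection{An explicit algorithm in \texorpdfstring{$\ell_p^d$}{lp}}
For $\lambda\ge0$, let $\psi_\lambda$ be the even convex function on $\R$ with $\psi_\lambda(0)=0$ and
\[
\psi_\lambda'(t)=\max\{\lambda,|t|\}^{p-2}\,t\qquad(t\ne0).
\]
It is quadratic on $[-\lambda,\lambda]$ and grows like $|t|^p/p$. Such functions were used for $\ell_p$ regression in \cite{BCLL}. Our rule gives each coordinate its own scale $\lambda$ and raises it by a doubling procedure.

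\begin{algorithm}[Coordinatewise rule]\label{alg:lp}
Each of the $d$ coordinates stores scalars $\lambda,x,W$ and a vector $e\in\R^n$, all initially zero. The stored values of $x$ and $e$ form $x^k$ and $e^k$. The kernel $h_k$ is the sum over the coordinates of the functions $\psi_\lambda$. After step $k$, each coordinate reads $i=i_k$ and its own entries $r,\delta$ of $r^k,\delta^k$, and updates as follows:
\[
\left\lfloor\begin{array}{l}
W\leftarrow W+\delta(r-x)+e_ir\\
\text{if }W\le\lambda^p/9:\quad x\leftarrow x-\frac r2,\qquad e_j\leftarrow e_j+\frac\delta2\big(\mathbf 1_{j=i}-\frac1n\big)\quad(j\in[n])\\
\text{otherwise (reset)}:\quad(x,e,W)\leftarrow0,\qquad\lambda\leftarrow2^{1/p}\max\{\lambda,|r|\}.
\end{array}\right.
\]
\end{algorithm}

\begin{lemma}\label{lem:lp}
On $X=\ell_p^d$, this rule satisfies \eqref{eq:B} for every horizon, with $A=45q$ and $B=64p$.
\end{lemma}

Theorem~\ref{th:holder}, the bound \eqref{eq:type} and $\beta\le pq$ now give the following.

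\begin{corollary}\label{cor:lp}
Let $X=\ell_p^d$, suppose that Assumptions~\ref{ass:A} hold, and let $R\ge2$. With the coordinatewise rule, an $\eps$-minimizer is found with probability at least $2/3$ using
\[
O\big(n\log R+p^2q^3\,n^{1-1/\bar p}R\big)
\]
proximal steps and component gradients. The implied constant is absolute.
\end{corollary}

\begin{remark}
As in Point-SAGA \cite{Def}, the corrections are learned from the proximal steps, and $O(n)$ vectors are stored. If $f_i(u)=\phi_i(\ip{a_i,u})$, the proximal step reduces to a monotone inclusion in one real variable, because $\psi'_\lambda$ has an explicit inverse. The norms of $\ell_1^d$ and $\ell_\infty^d$ are covered at the cost of a factor $O(\log^3d)$: for $d\ge8$, take $q=\ln d$ and $p=\ln d$, respectively.
\end{remark}

\subsection{An algorithm for an arbitrary norm}
For a general norm we define one regularizer for the center and the corrections, as the value of an optimization problem over martingales. This is Burkholder's method \cite{Bur}, which was brought to online learning in \cite{FRS}. The use of a joint regularizer follows \cite{She}. We then extract a kernel from the regularizer at each point.

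\begin{lemma}\label{lem:umd}
For every $X$, $p$ and $K$, there is a rule that satisfies \eqref{eq:B} with $A^p=B^q=9\beta^3$.
\end{lemma}

We apply Theorem~\ref{th:holder} with $p=2$.

\begin{corollary}\label{cor:umd}
Suppose that Assumptions~\ref{ass:A} hold and $R\ge2$. An $\eps$-minimizer can be found with probability at least $2/3$ using
\[
O\big(n\log R+\beta_2(X)^4\,T_n(X)\,R\big)
\]
proximal steps and component gradients. The implied constant is absolute.
\end{corollary}

The rule of Lemma~\ref{lem:umd} depends only on $X,p,n,K$. We do not claim that it can be computed efficiently.

\section{Lower bounds and comparison with gradient methods}\label{sec:lower}
A \emph{proximal query} is a pair $(i,h)$, where $h\colon X\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $h(u)/\norm u\to\infty$ as $\norm u\to\infty$. The oracle returns the minimizer $u$ of $f_i+h$ that is smallest in a fixed Euclidean norm, together with the germ of $f_i$ at $u$. The germ determines $f_i(u)$, $\partial f_i(u)$ and any higher derivatives. If $h$ is the indicator of a point, we call the query \emph{local}. Gradient methods use only local queries. Each proximal step or gradient in our algorithms is one proximal query.

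An algorithm with budget $Q$ makes at most $Q$ queries and returns a point $\hat x$. A randomized algorithm is a random choice of deterministic ones. It \emph{succeeds} if, on every instance satisfying Assumptions~\ref{ass:A}, we have $F(\hat x)-F_*\le\eps$ with probability at least $2/3$. In the proofs we rescale so that $H=D=1$ and $\eps=R^{-(1+\nu)}$.

\subsection{Proximal queries}
Our instances are built from functions
\begin{equation}\label{eq:fC}
f_C(x)=\tfrac14\dist(Vx,C)^{1+\nu},
\end{equation}
where $V$ is a linear map of norm at most one into a Euclidean space, and $C$ is a nonempty closed convex subset of its unit ball.

These functions satisfy (A.ii) with $H=1$. This is clear for $\nu=0$. For $\nu>0$, the gradient of $\dist(\cdot,C)^{1+\nu}/(1+\nu)$ at $z\notin C$ is $c^{\nu-1}(z-P_Cz)$, where $c=\dist(z,C)$ and $P_C$ is the projection. Let $\dist(z',C)=c'\le c$ and $t=\norm{z-z'}$. If $c\le t$, the gradients at $z$ and $z'$ differ by at most $2t^\nu$. If $c>t$, then, since $I-P_C$ is nonexpansive, they differ by at most $c^{\nu-1}t+(c')^\nu-c^{\nu-1}c'\le2c^{\nu-1}t\le2t^\nu$.

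The following observation lets us handle arbitrary kernels.

\begin{lemma}\label{lem:hide}
Let $C$ be obtained from $C'$ by adding finitely many affine inequalities. Let $u$ be the oracle's answer to a query $h$ on $f_{C'}$. If $P_{C'}(Vu)$ satisfies the added inequalities strictly, then the same query on $f_C$ returns the same point and the same germ.
\end{lemma}

\begin{proof}
By continuity of $P_{C'}$, the two functions agree near $u$. Also $f_C\ge f_{C'}$ everywhere. Hence $u\in\argmin(f_C+h)\subset\argmin(f_{C'}+h)$, and $u$ is the smallest element of both sets.
\end{proof}

\begin{theorem}\label{th:lower}
Let $E$ be a finite-dimensional normed space, $2\le p<\infty$, $\nu\in[0,1]$ and $R\ge450\,n/T_n(E)$. For all sufficiently large $d$, every randomized algorithm with proximal queries that succeeds on $\ell_p^d(E)$ has budget at least $T_n(E)R/3600$.
\end{theorem}

\begin{proof}
As in \cite{WS}, we use $N=\lfloor n/2\rfloor$ independent chains, each shared between two summands. The Rademacher type of $E^*$ determines how large the chains can be if one point of the unit ball is to solve all of them. Write $T_n=T_n(E)$ and let $J=\lfloor T_nR/(900N)\rfloor\ge1$. We show that budget $NJ/2$, which is at least $T_nR/3600$, is not enough.

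\emph{Step 1: geometry.}
Choose $y_1,\dots,y_N\in E^*$ attaining $T_N$ in \eqref{eq:T}, and read their indices modulo $N$. Splitting $n$ vectors into three groups of size at most $N$ shows that $T_n\le3T_N$. Since extra coordinates can be ignored, we may take $d=mN$ with $m$ large. Write points of $X$ as $(x_{l,t})_{l\in[m],t\in[N]}$. After rescaling, the norm of $X$ is the $L^p$ norm for the uniform probability on $[m]\times[N]$. Give $\R^m$ the inner product $\frac1m\sum_lz(l)z'(l)$, and define
\[
(V_bx)(l)=\frac1N\sum_t\ip{y_{b+t},x_{l,t}},\qquad b\in[N].
\]
By the Cauchy--Schwarz inequality and $p\ge2$, we have $\norm{V_b}\le1$.

Draw independent uniform vectors $v_{b,j}\in\{-1,1\}^m$ for $b\in[N]$, $j\in[J]$, and put $\sigma_b=J^{-1/2}\sum_jv_{b,j}$. Fix a map $\mathsf n$ from $E^*$ to the unit ball of $E$ with $\ip{y,\mathsf n(y)}=\norm y_*$. Let
\[
x^*_{l,t}=\mathsf n\Big(\sum_b\sigma_b(l)\,y_{b+t}\Big),
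\]
so that $\norm{x^*}\le1$. The number $\ip{V_bx^*,v_{b,j}}$ is an average over $l$ of bounded i.i.d.\ variables. Given the $\sigma$'s, the conditional mean of $v_{b,j}$ is $\sigma_b/\sqrt J$. Relabeling the i.i.d.\ variables $\sigma_b(l)$ cyclically, we find that
\[
\EE\ip{V_bx^*,v_{b,j}}=a:=\frac\tau{\sqrt J},\qquad\tau:=\frac1N\EE\Big\lVert\sum_b\sigma_b(1)y_b\Big\rVert_*\le1 .
\]
By symmetry, Jensen's inequality and two uses of the Kahane--Khintchine inequality,
\[
N\tau\ge\EE|\sigma_1(1)|\cdot\EE\Big\lVert\sum_b\chi_by_b\Big\rVert_*\ge\frac{T_N}2\ge\frac{T_n}6 .
\]
Put $\eta=a/(4J)$. Let $\mathcal G$ be the event that $|\ip{V_bx^*,v_{b,j}}-a|\le\eta/2$ for all $b,j$, and that each Gram matrix of $(v_{b,j})_j$ has norm at most $2$. By the law of large numbers, its probability tends to one as $m\to\infty$.

\emph{Step 2: the instance.}
For $z\in\R^m$, write $z_{b,j}=\ip{z,v_{b,j}}$ and $z_{b,0}=a$. For $\theta\in\{0,1\}$ let
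\[
C_{b,\theta}=\{z:\ \norm z\le1,\ \ z_{b,j-1}-z_{b,j}\le\eta\ \text{ for all }j\in[J]\text{ with }j\equiv\theta\bmod2\}.
\]
The summands are the $2N$ functions \eqref{eq:fC} built from $V_b$ and $C_{b,\theta}$, and the zero function if $n$ is odd. On $\mathcal G$ we have $V_bx^*\in C_{b,\theta}$, so the instance is admissible and $F_*=0$.

\emph{Step 3: simulation.}
Fix a deterministic algorithm. Keep a counter $c_b$ for each $b$, initially zero, and call $v_{b,j}$ \emph{hidden} while $j>c_b$. When summand $(b,\theta)$ is queried, first increase $c_b$ by one if $c_b<J$ and $c_b\not\equiv\theta\bmod2$. Then answer using the set $C'$ that keeps only the inequalities of $C_{b,\theta}$ with $j\le c_b$. Stop if $C'$ is empty, which does not happen on $\mathcal G$. Every omitted inequality involves only hidden vectors.

Given the history of the simulation, the hidden vectors are independent and uniform. If $z$ is determined by this history and $\norm z\le2$, Chebyshev's inequality shows that a hidden $v$ satisfies $|\ip{z,v}|\ge\eta/2$ with probability at most $16/(m\eta^2)$. Apply this to $z=P_{C'}(V_bu)$ after each answer $u$. At the end, apply it to each $z=V_b\hat x$ of norm at most $2$. The number of events considered is bounded independently of $m$. So, with probability tending to one uniformly over the algorithms, $\mathcal G$ holds and all these inner products are smaller than $\eta/2$ in absolute value. By Lemma~\ref{lem:hide}, the simulation then agrees with the true run.

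\emph{Step 4: the gap.}
Work on the event just described. After at most $NJ/2$ queries, at least $N/2$ counters are below $J$. Fix such a $b$. Let $z=V_b\hat x$ and $d_\theta=\dist(z,C_{b,\theta})$. If $\norm z>2$, then $d_0\ge1$. Otherwise $z_{b,J}\le\eta$. Compare $z$ with its projection on $C_{b,0}$ for even $j$, and on $C_{b,1}$ for odd $j$. The bound on the Gram matrix gives
\[
a-\eta\le\sum_{j=1}^J(z_{b,j-1}-z_{b,j})\le J\eta+\sqrt{2J}\,(d_0+d_1).
\]
In both cases $\max\{d_0,d_1\}\ge\tau/(6J)$. Since $N\ge n/3$,
\[
F(\hat x)\ge\frac1{24}\Big(\frac\tau{6J}\Big)^{1+\nu}\ge\Big(\frac{T_n}{864NJ}\Big)^{1+\nu}>R^{-(1+\nu)} .
\]
For large $m$, averaging over the deterministic algorithms gives an admissible instance on which a given randomized algorithm fails with probability greater than $1/3$.
\end{proof}

Without randomization the factor $T_n$ becomes $n$. The argument adapts the deterministic construction of \cite{WS}.

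\begin{theorem}\label{th:det}
Let $\nu\in[0,1]$ and $R\ge25$. For large $d$, every deterministic algorithm with proximal queries that succeeds on $\ell_2^d(E)$ has budget at least $nR/150$.
\end{theorem}

\begin{proof}
Take a unit vector $y\in E^*$ and let $Vx=(\ip{y,x_l})_l\in\ell_2^d$. This maps the unit ball onto the unit ball. Let $N=\lfloor n/2\rfloor$, $J=\lfloor R/25\rfloor$, $a=J^{-1/2}$ and $\eta=a/(4J)$. Split $NJ\ge nR/150$ queries into $J$ rounds of $N$ queries. Answer with the functions $f_{C_i}$, where each $C_i$ is initially the unit ball.

After round $j$, choose a unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to all projections $P_{C_i}(Vu)$ of the answers given so far. For $j=J$, choose it orthogonal to $V\hat x$ as well. Write $z_j=\ip{z,v_j}$ and $z_0=a$. Add the inequality $z_{j-1}-z_j\le\eta$ to every $C_i$ that was not queried in round $j$. By Lemma~\ref{lem:hide}, all answers are correct for the final sets. These sets contain $a\sum_jv_j$, so $F_*=0$.

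For $z=V\hat x$ we have $\sum_j(z_{j-1}-z_j-\eta)=3a/4$. The positive parts of the terms belonging to $C_i$ add up to at most $2\sqrt J\dist(z,C_i)$. Each term belongs to at least $n/2$ sets. Hence the mean of the $n$ distances is at least $3/(16J)$. Jensen's inequality gives $F(\hat x)\ge(24J)^{-(1+\nu)}>\eps$.
\end{proof}

\subsection{Local queries}
In $\ell_p^d$, set
\[
\rho=\frac R{n^{1/\bar p}},\qquad\gamma=\frac{\bar p\,(1+\nu)}{1+\nu+\bar p\,\nu}.
\]
The main term of Corollary~\ref{cor:lp} is of order $n\rho$. Also $\gamma>1$ exactly when $p>2$ or $\nu<1$. The next proof uses $n$ independent copies of the construction of \cite{GN,DG}.

\begin{theorem}\label{th:local}
Let $2\le p<\infty$, $\nu\in[0,1]$ and $\rho\ge200p$. For large $d$, every randomized algorithm with local queries that succeeds on $\ell_p^d$ has budget at least $\frac n4\big(\frac\rho{200p}\big)^\gamma$.
\end{theorem}

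\begin{proof}
Let $J=\lfloor(\rho/(200p))^\gamma\rfloor$, $a=(nJ)^{-1/p}$, $\eta=a/(4J)$ and $\lambda=\eta/16$. Take $nJ$ disjoint groups of $m$ coordinates. Choose a coordinate $\pi(i,j)$ in each group, uniformly and independently. Define
\begin{align*}
\varphi_i(z)&=\max\Big\{-a,\ \norm z-3,\ \max_{j\in[J]}\big(-z_{\pi(i,j)}-j\eta\big)\Big\},\\
\hat\varphi_i(z)&=\min_u\ \varphi_i(u)+\frac{\norm{z-u}^2}{2\lambda}.
\end{align*}
Both functions are convex and $1$-Lipschitz, and $\max\{-a,\varphi_i-\lambda/2\}\le\hat\varphi_i\le\varphi_i$. The minimizing $u$ lies within $2\lambda$ of $z$. So the germ of $\hat\varphi_i$ at $z$ depends only on the values of $\varphi_i$ within $3\lambda$ of $z$.

Since $\frac12\norm\cdot_p^2$ is $(p-1)$-smooth, $\nabla\hat\varphi_i$ is $(p-1)/\lambda$-Lipschitz. As $\min\{2,(p-1)t\}\le p\,t^\nu$, the functions $f_i=\lambda^\nu\hat\varphi_i/p$ satisfy (A.ii) with $H=1$. All the $\hat\varphi_i$ attain their minimum $-a$ at the unit vector with entries $a$ on the chosen coordinates.

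Simulate a deterministic algorithm as follows. At the $c$-th query $z$ to summand $i$, with $c\le J$, reveal $\pi(i,c)$ and omit the terms with $j>c$ from $\varphi_i$. A coordinate $\pi$ that was hidden before the query satisfies $|z_\pi|\le\eta\norm z/20$, except with probability at most $(20/\eta)^p/m$. Suppose this bound holds at every query and at $\hat x$. This event has probability tending to one as $m\to\infty$.

If $\norm z\le5$, the term $j=c$ exceeds all omitted terms within distance $3\lambda$ of $z$, because $\eta/2>6\lambda$. If $\norm z>5$, the norm term exceeds them. So the simulation agrees with the true run.

After at most $nJ/2$ queries, $\pi(i,J)$ is still hidden for at least $n/2$ indices $i$. For these, $\hat\varphi_i(\hat x)\ge-\eta/4-J\eta-\lambda/2\ge-a/3$. Therefore
\[
F(\hat x)-F_*\ge\frac{\lambda^\nu a}{3p}\ge\Big(\frac1{192\,p\,n^{1/p}J^{1/\gamma}}\Big)^{1+\nu}>R^{-(1+\nu)} .
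\]
We conclude by averaging, as in Theorem~\ref{th:lower}.
\end{proof}

\subsection{Comparison}
\begin{corollary}\label{cor:final}
Let $\nu\in[0,1]$, and let $d$ be sufficiently large in terms of the other parameters.
\begin{itemize}
\item[\rm(i)] There are absolute constants $c,C>0$ such that, if $R\ge Cn\log n/T_n(E)$, the least budget of a successful randomized algorithm with proximal queries on $\ell_2^d(E)$ lies between
\[
c\,T_n(E)R\qquad\text{and}\qquad C\beta_2(E)^4\,T_n(E)R .
\]
\item[\rm(ii)] For $1<p<\infty$ there is $C_p$ such that, if $\rho\ge C_p\log n$, the least budget on $\ell_p^d$ is $\Theta(n\rho)$ with proximal queries and $\Omega(n\rho^\gamma)$ with local queries. The constants depend only on $p$.
\end{itemize}
\end{corollary}

\begin{proof}
In the stated ranges, the term $n\log R$ of the upper bounds is dominated by the other term.

(i) By Fubini's theorem, $\ell_2^d(E)$ and $E$ have the same $\beta_2$ and the same $T_n$. Combine Corollary~\ref{cor:umd} and Theorem~\ref{th:lower}.

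(ii) The upper bound is Corollary~\ref{cor:lp}. For $p\ge2$, use Theorem~\ref{th:local}, and Theorem~\ref{th:lower} with $E=\ell_p^n$. The unit vectors of $\ell_q^n$ show that $T_n(\ell_p^n)\ge n^{1-1/p}$.

For $p<2$, let $X=L^p(\{-1,1\}^m)$, which is isometric to $\ell_p^{2^m}$. Define $P\colon X\to\ell_2^m$ by $Px=q^{-1/2}(\EE[x\chi_l])_l$. Khintchine's inequality and duality give $\norm P\le1$. If $\norm z_2\le1$, then $\sum_lz_l\chi_l$ lies in the unit ball of $X$ and is mapped to $z/\sqrt q$. So the Euclidean instances of Theorems~\ref{th:lower} and~\ref{th:local} with radius $q^{-1/2}$, composed with $P$, are admissible on $X$. Lemma~\ref{lem:hide} holds for any linear map, and the germ of $f\circ P$ at $x$ is determined by that of $f$ at $Px$. Both proofs therefore apply, with $R$ replaced by $R/\sqrt q$.
\end{proof}

\begin{remark}
For $\nu=1$ and $p\ge2$, with $H=D=1$, part (ii) reads
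\[
\text{proximal: }\Theta\big(n^{1-1/p}\eps^{-1/2}\big),\qquad\text{gradient: }\Omega\big((n/\eps)^{p/(p+2)}\big).
\]
For $\nu=1$ and $p\le2$, accelerated variance-reduced gradient methods already have leading term $\sqrt{n/\eps}$ \cite{AZ,LLZ}. So in high-dimensional $\ell_p$, $1<p<\infty$, proximal steps improve the order of the complexity at high accuracy exactly when $p>2$ or $\nu<1$.
\end{remark}

\section{Conclusion and future work}
For bounded UMD constant and high accuracy, variance-reduced proximal methods keep their Hilbertian dependence on $\eps$, and the Rademacher type of the dual space determines their dependence on $n$. Gradient methods do not keep this dependence on $\eps$. This gives proximal steps a provable advantage on smooth finite sums in $\ell_p$, $p>2$.

We have not optimized the power of $\beta$ or the additive term $n\log R$. It would be useful to have explicit rules for Schatten norms, versions that store only a few vectors, and an extension to model-based steps.

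\appendix
\section{Additional proofs}\label{app}
We use the following selection inequality twice. Let $y^1,\dots,y^M$ be families in $X^*$ with a common finite index set, and let $j(1),\dots,j(M)$ be indices. Then
\begin{equation}\label{eq:select}
\EE\Big\lVert\sum_l\chi_l\,y^l_{j(l)}\Big\rVert_*^q\le\EE\Big\lVert\sum_l\chi_l\,y^l\Big\rVert_{\mathrm{rad}}^q .
\end{equation}
Indeed, the right-hand side is $\EE\norm{\sum_{l,j}\chi_l\chi_j'y_j^l}_*^q$, with further independent signs $\chi'_j$. Replacing $\chi_l$ by $\chi_l\chi'_{j(l)}$ does not change the joint law. Jensen's inequality in $\chi'$ then gives \eqref{eq:select}.

\subsection{Proofs of Section 3}\label{app:3}
\begin{proof}[Proof of Proposition~\ref{prop:main}]
Replacing $f_i$ by $\alpha f_i$ and $g$ by $\alpha g$, we may assume that $\alpha=1$. Let $\mathfrak F_k=\sigma(i_0,\dots,i_{k-1})$. Let $u_i^k,r_i^k,\delta_i^k$ be the values that step $k$ would produce if $i_k=i$. They are $\mathfrak F_k$-measurable. The Fenchel--Young and subgradient inequalities give
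\[
\ip{g_i,\bar x}-f_i^*(g_i)-f_i(x^*)\le\ip{g_i,\bar x-u_i^k}+\ip{e_i^k+\delta_i^k,u_i^k-x^*}.
\]
Average over $i$ and use $\sum_ie_i^k=0$. With $\bar g=\frac1n\sum_ig_i$, we get
\begin{equation}\label{eq:onestep}
\mathcal L(\bar x,g)-F_*\le\ip{\bar g,\bar x-x^k}+\frac1n\sum_i\Big[\ip{\delta_i^k,u_i^k-x^*}+\ip{g_i-e_i^k,r_i^k}\Big].
\end{equation}
Let $g^k=\EE[g\mid\mathfrak F_k]$ and $w_k=g^k_{i_k}-g^{k+1}_{i_k}$. The index $i_k$ is independent of $\mathfrak F_k$, and $(i_k,r^k)$ is $\mathfrak F_{k+1}$-measurable. Hence
\[
\EE\,\frac1n\sum_i\ip{g_i,r_i^k}=\EE\ip{g^k_{i_k},r^k}=\EE\ip{g_{i_k}+w_k,r^k}.
\]
Also $\sum_k(\bar x-x^k)=-\sum_kr^k$. Summing \eqref{eq:onestep} over $k$ and taking expectations yields
\[
K\big(\EE\mathcal L(\bar x,g)-F_*\big)\le\EE\sum_{k<K}\Big[\ip{\delta^k,u^k-x^*}+\ip{g_{i_k}-\bar g+w_k-e^k_{i_k},r^k}\Big].
\]
We apply \eqref{eq:B} for each outcome, with $x^*$, $(g_i-\bar g)_i$ and $w$. By \eqref{eq:type}, $\rad{(g_i-\bar g)_i}\le2\sqrt q\,T_nG$. By \eqref{eq:select} and the UMD inequality,
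\[
\EE\rad w^q\le\EE\Big\lVert\sum_k\chi_k(g^{k+1}-g^k)\Big\rVert_{\mathrm{rad}}^q\le\beta^q\,\EE\rad{g-\EE g}^q\le(2\beta\sqrt q\,T_nG)^q .
\]
Since $\beta\ge1$, the $L^q$ norm of $\rad{(g_i-\bar g)_i}+\rad w$ is at most $\Lambda G$. This proves \eqref{eq:prop}.
\end{proof}

\subsection{Proofs of Section 4}\label{app:4}
\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Fix a coordinate. Let $x'\in\R$, $g\in\R^n$ and $w\in\R^K$ be the corresponding entries of the comparators in \eqref{eq:B}, and put $s=\norm g_2+\norm w_2$. Step $k$ contributes
\[
-\pi-\delta x'+(g_i+w_k)r,\qquad\text{where }\pi=\delta(r-x)+e_ir
\]
is the increment of $W$. Call a step \emph{regular} if it does not reset. The resets divide time into epochs. If $\lambda=0$, a step is regular exactly when $r=0$, and then it contributes nothing.

\emph{An invariant.}
In an epoch with $\lambda>0$, we claim that
\begin{equation}\label{eq:inv}
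\lambda^{p-2}x^2+\lambda^{2-p}\norm e_2^2+\tfrac12\lambda^{p-2}\sum r^2\le W\le\lambda^p/9,
\end{equation}
where the sum runs over the regular steps of the epoch so far. This holds at the start of the epoch. It implies $W\ge0$, $|x|\le\lambda/3$ and $\norm e_2\le\lambda^{p-1}/3$.

If the next step has $|r|>\lambda$, then $\pi\ge|r|^p/3$, so it resets. A regular step therefore has $\delta=\lambda^{p-2}r$. Since $\sum_je_j=0$, it increases the first two terms of \eqref{eq:inv} by
\[
-x\delta+\tfrac14r\delta+e_ir+\tfrac14\big(1-\tfrac1n\big)r\delta\le\pi-\tfrac12r\delta .
\]
This proves \eqref{eq:inv} by induction.

\emph{One epoch.}
Over the regular steps of an epoch we have $\sum\delta=-2\lambda^{p-2}x$. Since $\sum_jg_j=0$, we also have $\sum g_{i_k}r=2\lambda^{2-p}\ip{e,g}$. Hence \eqref{eq:inv} and the Cauchy--Schwarz inequality give
\[
\sum\big[-\delta x'+(g_{i_k}+w_k)r\big]\le\tfrac23\big(\lambda^{p-1}|x'|+\lambda s\big).
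\]
At a reset let $\mu=\max\{\lambda,|r|\}$. Then $|r|\le\mu$ and $|\delta|\le\mu^{p-1}$. The sum of the $\pi$'s over the epoch exceeds $\mu^p/9$, whether or not $|r|\le\lambda$. So a completed epoch contributes at most
\[
-\tfrac19\mu^p+\tfrac53\big(\mu^{p-1}|x'|+\mu s\big).
\]

\emph{All epochs.}
If there is no reset, the total is zero. Otherwise let $\mu_1,\dots,\mu_J=\mu$ be the successive values at the resets. As $\mu_{j+1}\ge2^{1/p}\mu_j$ and $1-2^{-t}\ge t/2$ on $[0,1]$, we have $\sum_j\mu_j^{p-1}\le2q\mu^{p-1}$ and $\sum_j\mu_j\le2p\mu$. The unfinished epoch has $\lambda=2^{1/p}\mu$ and $W\ge0$, so it contributes at most $\frac43(\mu^{p-1}|x'|+\mu s)$. The total is therefore at most
\[
\tfrac19\big(-\mu^p+45q\,\mu^{p-1}|x'|+45p\,\mu s\big)\le\frac{(45q|x'|)^p}p+\frac{(45ps)^q}q,
\]
by two uses of Young's inequality.

Now sum over the coordinates. By the inequalities of Minkowski and Khintchine, the $\ell_q$ norm of the numbers $s$ is at most $\sqrt2(\rad g+\rad w)$, where $g,w$ again denote the full comparators. Since $45\sqrt2<64$, the lemma follows.
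\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:umd}]
Let $Y=\{y\in(X^*)^{n+K}:y_1+\dots+y_n=0\}$, normed by $\rad\cdot$, and let $Z=X\times Y$. Let $\mathcal Q$ be the set of maps $y\mapsto\pm y_i\pm y_j$ with $i\le n<j$. Each of them maps $Y$ onto $X^*$. Put
\[
\Psi(x,y)=9\beta^3\Big(\frac{\norm x^p}p+\frac{\rad y^q}q\Big).
\]

\emph{Step 1: a martingale inequality.}
Consider a finite rooted tree whose nodes carry points of $Z$, each inner node carrying the mean of its children. Give each inner node a permutation $\sigma$ of its children, and give each child a map in $\mathcal Q$. By adding single children, we may assume that all leaves have the same depth $N$.

Walking from the root to uniformly chosen children gives a martingale $z_k=(x_k,y_k)$, with increments $(a_k,b_k)$ and maps $Q_k$. If the $k$-th step goes to the child $v$, let $a_k'$ be the $X$-increment of its sibling $\sigma(v)$. Define the \emph{gain} of the tree as $\Gamma=\EE\sum_k\ip{Q_kb_k,a_k'}$. We claim that
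\begin{equation}\label{eq:gain}
\Gamma\le\tfrac89\,\EE\Psi(z_N).
\end{equation}

First, for any fixed signs,
\begin{equation}\label{eq:tangent}
\Big\lVert\sum_k\pm a'_k\Big\rVert_{L^p}\le\beta^2\norm{x_N-x_0}_{L^p}.
\end{equation}
This is a case of the Hitczenko--McConnell inequality for tangent sequences (see \cite{HNVW}), and here is a direct proof. If every $\sigma$ is an involution, reveal the orbit $\{v,\sigma(v)\}$ before $v$. Then $(a_k+a_k')/2$ and $(a_k-a_k')/2$ are consecutive martingale differences. Giving them opposite signs produces $\pm a_k'$, so \eqref{eq:tangent} holds with constant $\beta$. Every permutation is a product of two involutions, so two applications give \eqref{eq:tangent} in general.

Second, the triangle inequality, \eqref{eq:select} and the UMD inequality give
\[
\Big\lVert\sum_k\chi_kQ_kb_k\Big\rVert_{L^q}\le2\beta\norm{y_N-y_0}_{L^q}.
\]
Since $\Gamma=\EE\ip{\sum_k\chi_kQ_kb_k,\sum_k\chi_ka_k'}$, H\"older's inequality yields $\Gamma\le8\beta^3\norm{x_N}_{L^p}\norm{y_N}_{L^q}$. Young's inequality proves \eqref{eq:gain}.

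\emph{Step 2: the regularizer.}
Let $\Phi(z)$ be the infimum of $\EE\Psi(z_N)-\Gamma$ over all trees with root $z$. The trivial tree, \eqref{eq:gain} and Jensen's inequality give $\Psi/9\le\Phi\le\Psi$.

Let $z_l=(x_l,y_l)$, $l\in[M]$, be points with mean $\bar z=(\bar x,\bar y)$. Joining nearly optimal trees for the $z_l$ under a common root shows that
\begin{equation}\label{eq:bellman}
\sum_l\Phi(z_l)-M\Phi(\bar z)\ge\sum_l\ip{Q_l(y_l-\bar y),x_{\sigma(l)}-\bar x}
\end{equation}
for every permutation $\sigma$ and all $Q_l\in\mathcal Q$. As $\mathcal Q=-\mathcal Q$, the right-hand side can be made nonnegative. So $\Phi$ is midpoint convex, and it is convex because it is locally bounded. Moreover, for $j>n$, changing the sign of the component $y_j$ preserves $\Psi$ and $\mathcal Q$, and hence $\Phi$.

\emph{Step 3: a kernel at each point.}
Fix $z\in Z$ and $\xi\in\partial\Phi(z)$, and let
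\[
\mathcal D(a,b)=\Phi(z+(a,b))-\Phi(z)-\ip{\xi,(a,b)}\ge0 .
\]
We construct a kernel $h$ such that
\begin{equation}\label{eq:kernel}
\mathcal D(a,b)\ge h(-a)+h^*(Qb)\qquad\text{for all }(a,b)\in Z,\ Q\in\mathcal Q .
\end{equation}
Take $(a_l,b_l,Q_l)$ for $l\in[m]$. Apply \eqref{eq:bellman} to the points $z+(a_l,b_l)$ and $M-m$ copies of $z$. Let $\sigma$ be the cyclic shift on $[m]$ and the identity elsewhere. We have $\Phi(\bar z)\ge\Phi(z)+\ip{\xi,\bar z-z}$ and $\bar z-z=O(1/M)$. Letting $M\to\infty$ gives
\[
\sum_{l=1}^m\mathcal D(a_l,b_l)\ge\sum_{l=1}^m\ip{Q_lb_l,a_{l+1}},\qquad a_{m+1}=a_1 .
\]
Define $\Theta(a,c)=\inf\{\mathcal D(-a,b):Q\in\mathcal Q,\ Qb=c\}$. It is finite and nonnegative, and $\Theta(0,0)=0$. The last inequality, applied to $-a_l$ and $-Q_l$, gives
\begin{equation}\label{eq:cycle}
\sum_{l=1}^m\big[\Theta(a_l,c_l)-\ip{c_l,a_{l+1}}\big]\ge0\qquad\text{whenever }a_{m+1}=a_1 .
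\end{equation}

We now follow Rockafellar's construction of a potential from cyclic monotonicity \cite[Section 24]{Roc}. Let $U(a)$ be the infimum of the sum in \eqref{eq:cycle} over all finite sequences with $a_1=a$ and $a_{m+1}=0$. Closing such a sequence with the pair $(0,0)$ shows that $U\ge0$. Also $U(a)\le\Theta(a,0)$, so $U$ is finite and $U(0)=0$. Adding a first pair $(a,c)$ to a sequence that starts at $a'$ gives
\[
U(a)\le\Theta(a,c)-\ip{c,a'}+U(a').
\]
Optimizing over $a'$, we get $U(a)+U^*(c)\le\Theta(a,c)$. Put $h=U^{**}$. Then $0\le h\le U$, and $h^*=U^*$ is finite. So $h$ is a kernel and satisfies \eqref{eq:kernel}.

\emph{Step 4: the rule.}
After step $k$, define $\zeta_k\in Z^*$ by
\[
\ip{\zeta_k,(a,b)}=-\ip{\delta^k,a}+\ip{b_{i_k}+b_{n+1+k},r^k},
\]
where subscripts on $b\in Y$ now denote components. Let $\xi_k=\sum_{t<k}\zeta_t$. Since $\Phi\ge\Psi/9$, the concave function $\ip{\xi_k,\cdot}-\Phi$ has a maximizer $z^k=(x^k,y^k)$. This function is even in the component $y_{n+1+k}$, so we may choose $y^k_{n+1+k}=0$. The rule returns $x^k$, the corrections $e^k=(y^k_1,\dots,y^k_n)$, and the kernel $h_k$ of Step 3 for $(z^k,\xi_k)$.

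By \eqref{eq:kernel} and $\delta^k\in\partial h_k(r^k)$,
\begin{align*}
\Phi^*(\xi_{k+1})-\Phi^*(\xi_k)-\ip{\zeta_k,z^k}
&=\sup_{(a,b)}\big[\ip{\zeta_k,(a,b)}-\mathcal D(a,b)\big]\\
&\le h_k^*(\delta^k)+h_k(r^k)=\ip{\delta^k,r^k}.
\end{align*}
Sum over $k$, and use $\Phi^*(0)=0$ and $\Phi^*(\xi_K)\ge\ip{\xi_K,z}-\Psi(z)$. For every $z\in Z$ we obtain
\[
\sum_{k<K}\big[\ip{\zeta_k,z-z^k}-\ip{\delta^k,r^k}\big]\le\Psi(z).
\]
Take $z=(x,(g,w))$. Since $\rad{(g,w)}\le\rad g+\rad w$, this gives \eqref{eq:B}.
\end{proof}

\end{document}
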